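\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\fC}{\mathfrak{C}}
\newcommand{\Ext}{\mathrm{Ext}\,}
\newcommand{\up}{\uparrow}
\newcommand{\dn}{\downarrow}
\newcommand{\bx}{\square}
\newcommand{\dm}{\lozenge}

\title{Short proofs for rule acquisition and attribute reduction of formal decision contexts based on I- and II-decision rules}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives short proofs of the theorems of Hu and Qin on I-decision rules and II-decision rules of a finite formal decision context. We show that the necessary I-decision rules are the formal concepts of a single context between conditional and decision attributes. The two rule acquisition formulas of Hu and Qin then become the two usual ways of listing the concepts of a context. Their discernibility theorem is proved by one chain of equivalences. It holds as printed when trivial rules are counted, as they are in the original proof, and we also prove the corrected form needed when trivial rules are excluded. As a by-product, the discernibility matrix can be replaced by one with at most one entry for each object and conditional attribute.
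\end{abstract}

\noindent\textbf{Keywords:} Formal concept analysis, formal decision context, maximal rectangle, rule acquisition, attribute reduction

\section{Introduction}

Formal concept analysis (FCA) goes back to Wille \cite{Wille}. It starts from a table recording which objects have which attributes, and arranges the maximal full rectangles of this table, the formal concepts, into a lattice. When the derivation operators are replaced by the approximation operators of rough set theory, one obtains the property-oriented concepts of D\"untsch and Gediga \cite{DG} and the object-oriented concepts of Yao \cite{Yao}.

Attribute reduction asks for the minimal sets of attributes that retain some chosen information. A common tool is the discernibility matrix of Skowron and Rauszer \cite{SR}. It was carried over to concept lattices by Zhang, Wei and Qi \cite{ZWQ}, and restricted to neighbouring concepts by Qi \cite{Qi}. Konecny \cite{Kon} pointed out that, for the classical reduction problem, working on the table itself is more efficient than building a matrix indexed by concepts.

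In a formal decision context (Fdc) the attributes are divided into conditions and decisions, and the information to be retained is a family of decision rules. Ren et al.\ \cite{Ren} introduced rules that lead from an object-oriented concept to a formal concept. Hu and Qin \cite{HQ} call them I-decision rules, and they call II-decision rules the analogues with a property-oriented conclusion; related work includes \cite{QLP,HQYX}. The main results of \cite{HQ} are two formulas for the necessary I-decision rules (Theorems 3.5 and 3.7 there) and a discernibility criterion for the attribute sets that preserve all rules (Theorem 3.13 there). The description of all reductions and the results on II-decision rules follow from these.

We reprove all of these results from the definitions. In \cite{HQ}, each rule formula needs its own argument, consisting of a lattice join or meet, a verification of minimality and a reverse inclusion. We observe instead that a rule is a full rectangle in the table
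\[
K=\{(a,t)\mid \text{every object with condition $a$ has decision $t$}\},
\]
and that implication between rules is containment of rectangles. Thus the necessary rules are the formal concepts of $K$, and both formulas can be read off. For attribute reduction, one chain of equivalences replaces the three successive Theorems 3.11--3.13 of \cite{HQ}. Two conventions on trivial rules occur in \cite{HQ}, and the discernibility criterion depends on which one is used. We treat both (see Remark \ref{rem:conv}).

The tools are classical. The relation $K$ is a triangle product in the sense of Bandler and Kohout \cite{BK}, and an instance of the bonds of Ganter and Wille \cite{GW}. The step to direct sub-concepts in our chain is the known description of the generators of a closed set as the sets meeting all its faces \cite{PT}, and it also appears within the proof in \cite{HQ}. What we add is the identification of the necessary rules with the concepts of $K$, together with the simplifications that result. Our comparison is with the proofs in \cite{HQ}, the only proofs of these theorems known to us.

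Section 2 fixes notation. Section 3 treats rule acquisition and attribute reduction for I-decision rules. Section 4 transfers the results to II-decision rules, and Section 5 contains concluding remarks.

\section{Preliminaries}

We recall the standard notions from \cite{Wille,GW,DG,Yao}. Contexts are finite, but they need not be canonical: empty or full rows and columns are allowed.

\subsection{Formal contexts and formal concepts}

\begin{definition}[\cite{Wille}]
A \emph{formal context} is a triple $\fC=(U,M,I)$ with finite nonempty sets $U$ and $M$ and a relation $I\subseteq U\times M$. For $O\subseteq U$ and $C\subseteq M$ put
\[
O^{\up}=\{a\in M\mid O\times\{a\}\subseteq I\},\qquad
C^{\dn}=\{x\in U\mid \{x\}\times C\subseteq I\}.
\]
The pair $(O,C)$ is a \emph{formal concept}, with \emph{extent} $O$ and \emph{intent} $C$, if $O^{\up}=C$ and $C^{\dn}=O$. The set of formal concepts is denoted by $L(\fC)$.
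\end{definition}

Call $(O,C)$ a \emph{rectangle} of $I$ if $O\times C\subseteq I$, and order rectangles by inclusion in both components. The definition of a concept says that neither side can be enlarged. Moreover, both operators reverse inclusion and satisfy $O\subseteq O^{\up\dn}$ and $C\subseteq C^{\dn\up}$, whence $O^{\up\dn\up}=O^{\up}$ and $C^{\dn\up\dn}=C^{\dn}$. So we have the following familiar facts.
\begin{itemize}
\item[(F1)] The formal concepts are the maximal rectangles.
\item[(F2)] They are the pairs $(O^{\up\dn},O^{\up})$ with $O\subseteq U$, and also the pairs $(C^{\dn},C^{\dn\up})$ with $C\subseteq M$.
\item[(F3)] $O^{\up\dn}$ is the largest $X$ with $X^{\up}=O^{\up}$, and $C^{\dn\up}$ is the largest $B$ with $B^{\dn}=C^{\dn}$.
\end{itemize}

\subsection{Object-oriented and property-oriented concepts}

For $O\subseteq U$ and $C\subseteq M$ put
\[
C^{\dm}=\bigcup_{a\in C}a^{\dn},\quad
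O^{\bx}=\{a\in M\mid a^{\dn}\subseteq O\},\quad
O^{\dm}=\bigcup_{x\in O}x^{\up},\quad
C^{\bx}=\{x\in U\mid x^{\up}\subseteq C\},
\]
where braces around singletons are omitted. The pair $(O,C)$ is an \emph{object-oriented concept} if $O^{\bx}=C$ and $C^{\dm}=O$. It is a \emph{property-oriented concept} if $O^{\dm}=C$ and $C^{\bx}=O$. These concepts form the sets $L_O(\fC)$ and $L_P(\fC)$. Concepts of each kind are ordered by inclusion of extents, and the prefix $\mathrm{Ext}$ denotes the set of extents.

The operators $\dm$ and $\bx$ preserve inclusion, and by definition
\begin{equation}\label{eq:adj}
C^{\dm}\subseteq O\iff C\subseteq O^{\bx}.
\end{equation}
Hence $C\subseteq C^{\dm\bx}$ and $O^{\bx\dm}\subseteq O$, and both $(C^{\dm},C^{\dm\bx})$ and $(O^{\bx\dm},O^{\bx})$ are object-oriented concepts. In particular $\Ext L_O(\fC)=\{C^{\dm}\mid C\subseteq M\}$.

\section{I-decision rules: acquisition and attribute reduction}

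\begin{definition}
An \emph{Fdc} $\fC=(U,M,I,N,J)$ consists of a conditional context $\fC_M=(U,M,I)$ and a decision context $\fC_N=(U,N,J)$ with $M\cap N=\emptyset$.
\end{definition}

Throughout this section $\fC$ is an arbitrary Fdc. The operators $\dm,\bx$ refer to $\fC_M$, and the operators $\up,\dn$ refer to $\fC_N$.

\subsection{Necessary I-decision rules as formal concepts}

\begin{definition}[\cite{Ren,HQ}]\label{def:rule}
An \emph{I-decision rule}, or simply a \emph{rule}, is an expression $(O,C)\to(Y,D)$ with $(O,C)\in L_O(\fC_M)$, $(Y,D)\in L(\fC_N)$ and $O\subseteq Y$. It \emph{implies} the rule $(O_1,C_1)\to(Y_1,D_1)$ if $O_1\subseteq O\subseteq Y\subseteq Y_1$. A rule is \emph{necessary} if no other rule implies it.
\end{definition}

We call a rule \emph{proper} if $O\neq\emptyset$ and $Y\neq U$, and \emph{trivial} otherwise. Definition 3.2 of \cite{HQ} admits only proper rules. A rule that implies a proper rule is itself proper, so the necessity of a proper rule does not depend on whether trivial rules are admitted.

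Consider the formal context $(M,N,K)$, where
\[
K=\{(a,t)\in M\times N\mid a^{\dm}\subseteq t^{\dn}\},
\]
and write $'$ for both of its derivation operators. A union lies in an intersection exactly when each term of the union lies in each term of the intersection. Therefore, for $C\subseteq M$ and $D\subseteq N$,
\begin{equation}\label{eq:key}
C^{\dm}\subseteq D^{\dn}\iff C\times D\subseteq K.
\end{equation}
Taking $D$ or $C$ to be a singleton gives
\begin{equation}\label{eq:prime}
C'=C^{\dm\up},\qquad D'=D^{\dn\bx}.
\end{equation}

\begin{theorem}\label{thm:K}
The necessary I-decision rules of $\fC$, trivial ones included, are exactly the rules
\[
\rho(C,D):\quad (C^{\dm},C)\to(D^{\dn},D),\qquad (C,D)\in L(M,N,K).
\]
\end{theorem}

\begin{proof}
Identify a rule with its pair of intents $(C,D)$. By \eqref{eq:key} this pair is a rectangle of $K$. Since $C$ grows with $O$, and $D$ grows as $Y$ shrinks, one rule implies another exactly when its rectangle contains the other's. Every rectangle $(C,D)$ of $K$ is contained in a rule, namely $(C^{\dm},C^{\dm\bx})\to(D^{\dn},D^{\dn\up})$, again by \eqref{eq:key}. Hence the rules contained in no other rule are the maximal rectangles of $K$. By (F1) these are its formal concepts.
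\end{proof}

Following \cite{HQ}, define equivalence classes for $O\in\Ext L_O(\fC_M)$ and $Y\in\Ext L(\fC_N)$ by
\[
[O]_{R_1}=\{Z\in\Ext L_O(\fC_M)\mid Z^{\up}=O^{\up}\},\qquad
[Y]_{R_2}=\{Z\in\Ext L(\fC_N)\mid Z^{\bx}=Y^{\bx}\}.
\]
The two formulas of Hu and Qin are now the two lists in (F2).

\begin{theorem}[{\cite[Theorems 3.5 and 3.7]{HQ}}]\label{thm:rules}
Each of the following lists consists of exactly the necessary I-decision rules of $\fC$:
\begin{align}
\bigl(\cup[O]_{R_1},(\cup[O]_{R_1})^{\bx}\bigr)&\to(O^{\up\dn},O^{\up}),
&&O\in\Ext L_O(\fC_M);\label{eq:list1}\\
(Y^{\bx\dm},Y^{\bx})&\to\bigl(\cap[Y]_{R_2},(\cap[Y]_{R_2})^{\up}\bigr),
&&Y\in\Ext L(\fC_N).\label{eq:list2}
\end{align}
Exactly the proper necessary rules are obtained by requiring $O\ne\emptyset$ and $O^{\up\dn}\ne U$ in \eqref{eq:list1}, or $Y\ne U$ and $Y^{\bx\dm}\ne\emptyset$ in \eqref{eq:list2}.
\end{theorem}

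\begin{proof}
Write $O=C^{\dm}$ and $Y=D^{\dn}$, where $C\subseteq M$ and $D\subseteq N$ are arbitrary. By \eqref{eq:prime}, $O^{\up}=C'$ and $Y^{\bx}=D'$. By \eqref{eq:prime} and (F3) for $K$,
\[
\cup[O]_{R_1}=\bigcup_{B\subseteq M,\ B'=C'}B^{\dm}=(C'')^{\dm},\qquad
\cap[Y]_{R_2}=\bigcap_{B\subseteq N,\ B'=D'}B^{\dn}=(D'')^{\dn}.
\]
Extents determine intents, so \eqref{eq:list1} is $\rho(C'',C')$ and \eqref{eq:list2} is $\rho(D',D'')$. The first claim follows from (F2) and Theorem \ref{thm:K}.

The extra requirements make the rules proper, because $O\subseteq\cup[O]_{R_1}$ and $\cap[Y]_{R_2}\subseteq Y$. Conversely, a proper rule $\rho(C,D)$ is obtained from its own extents $O=C^{\dm}$ and $Y=D^{\dn}$. These satisfy the requirements, since $O^{\up\dn}=Y\neq U$ and $Y^{\bx\dm}=O\neq\emptyset$.
\end{proof}

Theorem \ref{thm:K} also yields an algorithm that builds neither $L_O(\fC_M)$ nor $L(\fC_N)$.

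\begin{quote}
\textbf{Algorithm 1} (necessary I-decision rules of an Fdc).\\
1) Compute $K$.\\
2) Enumerate the formal concepts $(C,D)$ of $(M,N,K)$.\\
3) Output $\rho(C,D)$ for each of them, omitting the trivial rules if desired.
\end{quote}

Step 1 takes time $O(|U||M||N|)$. With Ganter's NextClosure algorithm \cite{GW}, Steps 2 and 3 take time $O(|M||N|^2+|U|(|M|+|N|))$ per necessary rule. At most two necessary rules are trivial, since either extent of a necessary rule determines the rule.

\begin{example}\label{ex:main}
Take the Fdc of \cite[Table 1]{HQ}, with $U=\{1,\dots,5\}$. Table \ref{tab:K} shows the objects having each attribute, and the resulting relation $K$. Sets are written as strings.

\begin{table}[ht]
\centering
\caption{The context $(M,N,K)$}\label{tab:K}
\medskip
\begin{tabular}{lccc}
\hline
 & $d_1$ (1235) & $d_2$ (2345) & $d_3$ (4)\\
\hline
$a$ (135) & $\times$ & & \\
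$b$ (245) & & $\times$ & \\
$c$ (35)  & $\times$ & $\times$ & \\
$d$ (24)  & & $\times$ & \\
$e$ (3)   & $\times$ & $\times$ & \\
$f$ (4)   & & $\times$ & $\times$\\
\hline
\end{tabular}
\end{table}

Besides $(M,\emptyset)$ and $(\emptyset,N)$, the concepts of $K$ are $(f,d_2d_3)$, $(ce,d_1d_2)$, $(ace,d_1)$ and $(bcdef,d_2)$. They give the four proper necessary rules found in \cite{HQ}:
\begin{align*}
(4,f)&\to(4,d_2d_3), & (35,ce)&\to(235,d_1d_2),\\
(135,ace)&\to(1235,d_1), & (2345,bcdef)&\to(2345,d_2).
\end{align*}
\end{example}

\subsection{Attribute reduction preserving I-decision rules}

For $E\subseteq M$ let $\fC(E)=(U,E,I\cap(U\times E),N,J)$. The object-oriented extents of its conditional context are the sets $B^{\dm}$ with $B\subseteq E$. Implication between a rule of $\fC(E)$ and a rule of $\fC$ is defined by the same inclusions as in Definition \ref{def:rule}.

\begin{definition}[\cite{HQ}]\label{def:cons}
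The set $E$ is \emph{I-consistent} if every rule of $\fC$ is implied by a rule of $\fC(E)$. An \emph{I-reduction} is a minimal I-consistent set.
\end{definition}

If only proper rules are admitted in this definition, we say that $E$ is \emph{properly I-consistent}.

We recall the discernibility matrix $D_I$ of \cite{HQ}, which is indexed by pairs of concepts in $L_O(\fC_M)$. Put
\begin{equation}\label{eq:U}
\mathfrak{U}_I(\fC)=\{Y^{\bx\dm}\mid Y\in\Ext L(\fC_N)\}.
\end{equation}
Write $(O_1,C_1)\prec(O,C)$ if $(O_1,C_1)$ is a direct sub-concept of $(O,C)$, that is, a maximal element of $L_O(\fC_M)$ strictly below $(O,C)$. If $(O_1,C_1)\prec(O,C)$ and $O\in\mathfrak{U}_I(\fC)$, the entry for these two concepts is the symmetric difference of their intents, which is the nonempty set $C-C_1$. All other entries are empty.

\begin{theorem}[{\cite[Theorem 3.13]{HQ}}]\label{thm:disc}
A set $E\subseteq M$ is I-consistent iff it meets every nonempty entry of $D_I$. The same criterion characterizes the properly I-consistent sets if $Y=U$ is omitted in \eqref{eq:U}.
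\end{theorem}

\begin{proof}
Fix $Y\in\Ext L(\fC_N)$ and put $(O,C)=(Y^{\bx\dm},Y^{\bx})$. A rule with extents $O_0\subseteq Y$ is implied by a rule of $\fC(E)$ iff $O_0\subseteq B^{\dm}\subseteq Y$ for some $B\subseteq E$, since the implying rule may keep the same conclusion. By \eqref{eq:adj}, the largest possible $O_0$ is $O$ and the largest possible $B$ is $E\cap C$. Therefore
\begin{align}
&\text{some rule with conclusion extent $Y$ is implied by no rule of $\fC(E)$}\notag\\
&\qquad\iff (E\cap C)^{\dm}\subsetneq O\label{eq:cover}\\
&\qquad\iff (E\cap C)^{\dm}\subseteq O_1\ \text{ for some }(O_1,C_1)\prec(O,C)\notag\\
&\qquad\iff E\cap C\subseteq C_1\ \text{ for some }(O_1,C_1)\prec(O,C).\notag
\end{align}
The second step holds because $(E\cap C)^{\dm}$ is an extent of the finite lattice $L_O(\fC_M)$, and the third step is \eqref{eq:adj}. The last line says that $E$ misses an entry $C-C_1$. Letting $Y$ vary proves the first claim.

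Rules with $O_0=\emptyset$ are always implied (take $B=\emptyset$), and only proper rules can imply a proper rule. So the second claim follows by letting $Y$ vary over the extents other than $U$.
\end{proof}

Condition \eqref{eq:cover} is the failure, at $Y$, of the criterion in \cite[Theorem 3.12]{HQ}, which has thus been reproved along the way.

\begin{corollary}[{\cite[Theorem 3.14]{HQ}}]\label{cor:dnf}
Regard the conditional attributes as Boolean variables, and let $F=\bigwedge_{S}\bigvee_{a\in S}a$, where $S$ runs over the nonempty entries of $D_I$. The I-reductions are the sets of variables of the terms in the minimal disjunctive normal form of $F$.
\end{corollary}

\begin{proof}
By Theorem \ref{thm:disc}, $F$ is true at the characteristic vector of $E$ iff $E$ is I-consistent. Since $F$ is monotone, its minimal disjunctive normal form has one term for each minimal such $E$.
\end{proof}

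\begin{remark}\label{rem:conv}
The reduction proofs in \cite{HQ} count trivial rules, as does Example 3.8 there, although Definition 3.2 there excludes them. The first claim of Theorem \ref{thm:disc} is the theorem those proofs establish. If only proper rules are counted, the omission of $Y=U$ is needed. Indeed, let $U=\{1,2,3\}$ and $M=\{a,b\}$ with $a^{\dm}=\{1\}$ and $b^{\dm}=\{2,3\}$, and let $N=\{d_1,d_2,d_3\}$ with $d_i^{\dn}=\{i\}$. Both contexts are canonical. The only proper rule is $(1,a)\to(1,d_1)$, so $\{a\}$ is properly I-consistent. Yet it misses the entry $\{b\}$ of the pair $(1,a)\prec(U,M)$.
\end{remark}

This completes the proofs of the results of \cite{HQ} on I-decision rules announced in the introduction. The context $K$ gives in addition a criterion that involves no lattice. For $(x,a)\in I$ put
\[
\Delta(x,a)=\{b\in a''\mid (x,b)\in I\}.
\]

\begin{theorem}\label{thm:small}
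A set $E\subseteq M$ is I-consistent iff it meets $\Delta(x,a)$ for every $(x,a)\in I$. It is properly I-consistent iff this holds for every $(x,a)\in I$ with $(a')^{\dn}\neq U$.
\end{theorem}

\begin{proof}
By \eqref{eq:cover} with $Y=D^{\dn}$, and by \eqref{eq:prime}, $E$ is I-consistent iff $(D')^{\dm}\subseteq(E\cap D')^{\dm}$ for all $D\subseteq N$. If this holds and $(x,a)\in I$, take $D=a'$. Then $x\in(a'')^{\dm}\subseteq(E\cap a'')^{\dm}$, so $E$ meets $\Delta(x,a)$. Conversely, given $x\in(D')^{\dm}$, choose $a\in D'$ with $(x,a)\in I$. Since $a''\subseteq D'$, any element of $E\cap\Delta(x,a)$ shows that $x\in(E\cap D')^{\dm}$.

For proper rules, $D$ is restricted by $D^{\dn}\neq U$. The same argument applies, because $a\in D'$ implies $(a')^{\dn}\subseteq D^{\dn}$.
\end{proof}

\begin{example}
In Example \ref{ex:main} we have $a''=ace$, $b''=d''=bcdef$, $c''=e''=ce$ and $f''=f$. The minimal sets $\Delta$ are $\Delta(1,a)=a$, $\Delta(2,b)=bd$, $\Delta(4,f)=f$ and $\Delta(5,c)=c$. Hence the I-reductions are $abcf$ and $acdf$, in agreement with \cite{HQ}.
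\end{example}

\section{II-decision rules: acquisition and attribute reduction}

In this section a subscript $N$ marks the operators $\dm,\bx$ of the decision context.

\begin{definition}[\cite{HQ}]
A \emph{II-decision rule} is an expression $(O,C)\to(Y,D)$ with $(O,C)\in L_O(\fC_M)$, $(Y,D)\in L_P(\fC_N)$ and $O\subseteq Y$. Implication, necessary rules, II-consistent sets and II-reductions are defined as in Definitions \ref{def:rule} and \ref{def:cons}.
\end{definition}

Here trivial rules are admitted, as in \cite{HQ}. Let $\fC^c=(U,M,I,N,\neg J)$, where $\neg J=(U\times N)-J$. For $O\in\Ext L_O(\fC_M)$ and $Y\in\Ext L_P(\fC_N)$ put
\[
[O]_{S_1}=\{Z\in\Ext L_O(\fC_M)\mid Z^{\dm_N}=O^{\dm_N}\},\qquad
[Y]_{S_2}=\{Z\in\Ext L_P(\fC_N)\mid Z^{\bx}=Y^{\bx}\}.
\]

\begin{theorem}[{\cite[Theorems 4.3, 4.4 and 4.10]{HQ}}]
For any Fdc $\fC$, each of the following lists consists of exactly the necessary II-decision rules:
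\begin{align*}
\bigl(\cup[O]_{S_1},(\cup[O]_{S_1})^{\bx}\bigr)&\to(O^{\dm_N\bx_N},O^{\dm_N}),
&&O\in\Ext L_O(\fC_M);\\
(Y^{\bx\dm},Y^{\bx})&\to\bigl(\cap[Y]_{S_2},(\cap[Y]_{S_2})^{\dm_N}\bigr),
&&Y\in\Ext L_P(\fC_N).
\end{align*}
The II-consistent sets and II-reductions of $\fC$ are the I-consistent sets and I-reductions of $\fC^c$.
\end{theorem}

\begin{proof}
We use complementation, as in \cite{Yao,HQ}. The derivation operators of $(U,N,\neg J)$ satisfy $Y^{\up}=N-Y^{\dm_N}$ and $(N-D)^{\dn}=D^{\bx_N}$ by definition. Thus replacing $D$ by $N-D$ is a bijection from the II-decision rules of $\fC$ onto the I-decision rules of $\fC^c$, and likewise for every $\fC(E)$. It changes no extent, so it preserves implication, necessity and consistency. The classes of $S_1,S_2$ are those of $R_1,R_2$ for $\fC^c$, so the two lists are \eqref{eq:list1} and \eqref{eq:list2} for $\fC^c$.
\end{proof}

Consequently Algorithm 1, Theorems \ref{thm:disc} and \ref{thm:small} and Corollary \ref{cor:dnf} apply to II-decision rules through $\fC^c$. The relation $K$ of $\fC^c$ consists of the pairs $(a,t)$ such that no object of $\fC$ has both $a$ and $t$.

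\begin{example}
For the Fdc of Example \ref{ex:main} this relation is $\{(a,d_3),(c,d_3),(e,d_3),(f,d_1)\}$. Its concepts $(ace,d_3)$ and $(f,d_1)$ give the two nontrivial necessary II-decision rules $(135,ace)\to(1235,d_1d_2)$ and $(4,f)\to(4,d_2d_3)$. The minimal sets $\Delta$ are $a$, $bd$ and $f$, so the II-reductions are $abf$ and $adf$.
\end{example}

\section{Conclusions}

The necessary I-decision rules of a finite formal decision context are the maximal rectangles of one relation between conditional and decision attributes. This fact accounts for both rule formulas of Hu and Qin and, after complementing the decisions, for their II-type counterparts. Their discernibility theorem needs only the equivalence \eqref{eq:adj} and finiteness, with the extent $U$ omitted when trivial rules are not counted. The same relation allows the necessary rules to be listed, and consistency to be tested, without constructing the conditional or the decision lattice.

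\end{document}
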